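# Cooperative Multi-player Bandit Optimization in Arbitrarily Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ players, each choosing an action in an interval, wants to maximize the sum of their unknown reward functions from noisy bandit feedback. The sum is concave, and each reward depends on a bounded number of known players. Algorithms with $\sqrt T$ regret per player pay a power of $N$ and need rewards from the whole network. Gradient estimation avoids both costs, but its regret is $T^{3/4}$ for Lipschitz rewards and $T^{2/3}$ for smooth ones. We prove that regret $T^{2/3+o(1)}$ and $T^{3/5+o(1)}$ per player, respectively, is achievable with no dependence on the size or diameter of the network. The players share a random seed and send $O(\log T)$ bits per turn to their neighbors. The proof uses the minimax theorem and does not give an efficient algorithm. If each reward is concave and each player affects boundedly many rewards, we also show that $\tilde O(\xi^{-2})$ turns suffice to identify a profile that is within $\xi$ per player of optimal. This is optimal up to logarithms, for every $N$.

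## 1 Introduction

Bistritz and Bambos [1] introduced cooperative multi-player bandit optimization. Each player controls one part of an action profile and observes only its own reward, which also depends on the actions of others. They showed that the team converges to a maximizer of a concave sum of rewards even though each player knows only a few of the rewards at any time. They left open how fast this can be done, measured by regret or by the number of turns needed to identify a good profile.

The model is meant for large networks, so the useful guarantees are those that do not deteriorate as players are added. Suppose that each reward depends on a few known players. If the team pools its rewards and acts as one learner, it can get regret of order $\sqrt T$ per player, multiplied by a power of $N$. If each player instead perturbs its own action and estimates its own partial derivative, $N$ disappears. The regret is then $T^{3/4}$ for Lipschitz rewards and $T^{2/3}$ for smooth rewards.

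There is a geometric reason for this tradeoff. The good profiles may form a long and narrow valley. An independent perturbation leaves the valley, so it must be small, and then it reveals little. A large perturbation is cheap only if many players move along the valley together. It is not clear that players who hear only their neighbors can find such moves.

We show that they can find enough of them to improve both exponents. Each player keeps an estimate of its own optimal action and perturbs it toward averages of its own past actions. All players use the same random weights, so the team moves among profiles that it has already tried, although nobody knows these profiles. The main step is a martingale inequality that bounds how far the estimates can travel in directions that this history does not cover.

Theorem 1 gives regret $T^{2/3+o(1)}$ per player for Lipschitz rewards and $T^{3/5+o(1)}$ for smooth rewards, uniformly in $N$. As in the concave case of [1], only the sum of the rewards must be concave. The theorem establishes that a protocol exists, and it does not reach the $\sqrt T$ lower bound. Theorem 2 settles the identification problem up to logarithms, for individually concave rewards on networks of bounded degree.

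### 1.1 Previous Work

The result of [1] is asymptotic and allows arbitrary interactions. Tang, Ren and Li [2] gave finite-time bounds for a closely related problem. For smooth convex costs with noise, their method needs order $\xi^{-4}$ turns to reach accuracy $\xi$, or $\xi^{-3}$ if the optimum is known to be interior. Their general bounds also depend on the total dimension and the delays.

The exponents $3/4$ and $2/3$ come from one-point gradient estimation [3,4]. These analyses carry over to our setting, without a factor of $N$, when each player uses only the rewards that it affects. Hu et al. [5] showed that $2/3$ cannot be improved for smooth functions by methods that rely only on the bias and variance of such gradient estimates.

A single learner can achieve $\sqrt T$ regret up to logarithms [6–8], most recently $\tilde O(d^{3/2}\sqrt T)$ in dimension $d$ [9]. Here $d=N$. Some structure is needed to remove the dimension: for a general Lipschitz function on the ball, regret $\sqrt d\,T^{3/4}$ is unavoidable when $d^2\le T\le d^{10/3}$ [10]. Local interactions with finite action sets were studied in [11].

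| Approach | Lipschitz | Smooth | Rewards a player needs |
|---|---|---|---|
| Team as one learner [9] | $N^{3/2}T^{1/2}$ | $N^{3/2}T^{1/2}$ | All |
| Gradient estimation [3,4] | $T^{3/4}$ | $T^{2/3}$ | Neighbors' |
| **Theorem 1** | $T^{2/3+o(1)}$ | $T^{3/5+o(1)}$ | Neighbors' |

Table 1: Regret per player with local interactions, up to logarithms.

Several of our tools are borrowed. The passage to a Bayesian problem follows [6]. Neighbors' estimates stay close by the agreement argument of Aumann [12], in the quantitative form of Aaronson [13]. Querying a convex combination of a new point and old ones appears in [7,14]. Counting new directions by a determinant is standard in linear bandits [15]. Theorem 2 applies the no-regret method for saddle points [16] to a dual decomposition. The new parts are the exploration by past averages and its analysis in Lemmas 4 and 5.

## 2 Problem Formulation

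For a profile $x$ and a set $S$ of players, $x_S$ is the restriction of $x$ to $S$. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 1.** Each player $n\in\{1,\dots,N\}$ chooses $x_n\in[0,1]$. Player $m$ has a known *scope* $S_m\ni m$ of at most $w$ players, and an unknown function $u_m:[0,1]^N\to[0,1]$ that depends only on $x_{S_m}$. We assume that $U=\sum_m u_m$ is concave and write $U^*=\max U$.

- The game is *Lipschitz* ($\beta=1$) if $|u_m(x)-u_m(x')|\le L\|x-x'\|_\infty$ for all $m$.
- It is *smooth* ($\beta=2$) if, in addition, each $u_m$ is differentiable and $\|\nabla u_m(x)-\nabla u_m(x')\|_1\le L\|x-x'\|_\infty$.

A player may belong to any number of scopes. An action in a box is covered by treating each coordinate as a player.

At turn $t$ the team plays $X(t)$, and player $m$ receives a reward in $[0,1]$ with conditional mean $u_m(X(t))$. Given the past and $X(t)$, the rewards are independent. This includes the noiseless feedback of [1]. The regret per player is

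$$\mathrm{Reg}(T)=\frac1N\sum_{t=1}^T\mathbb E\,[U^*-U(X(t))].$$

**Definition 2.** Two players are *neighbors* if some scope contains both. In a *local protocol with delay $M\ge1$*, each player sends a message to its neighbors after every turn. The message of turn $t$ can be used from turn $t+M$. A player's decisions depend only on its own history, the messages it has received, and a common random seed. The protocol may depend on the scopes and on $T,L,M,\beta$, but not on the reward functions.

On the ergodic Markov communication graph of [1], messages can be relayed by flooding. With probability $1-1/T$ they all arrive within $O(\log(NT))$ turns, where the constant depends on the chain. This bound then serves as $M$.

**Example 1. Local congestion.** Each resource is shared by a few players, and a player who uses an amount $x$ of a resource with load $l$ pays $xl^2$. The total cost of the resource is $l^3$. The sum of the rewards is therefore concave, although the individual rewards are not.

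**Example 2. Formation keeping.** Players on a path have rewards $-(x_n-x_{n+1})^2+v_n(x_n)$, suitably rescaled, where each $v_n$ is concave and small. The good profiles lie near the diagonal, and a large step is cheap only if a long segment of the path takes it together.

## 3 Multi-player Bandit Learning Algorithm

Algorithm 1 takes as input a finitely supported prior over games with the given scopes. Its regret bound will not depend on the prior, which lets us remove the prior afterward.

For large $T$, set

$$\rho=T^{-1/(2\beta+1)},\quad \varepsilon=\rho^\beta,\quad J=\Big\lceil\sqrt{\tfrac{\ln T}{\ln\ln T}}\Big\rceil,\quad K=\lceil\rho^{-1/J}\rceil,\quad B=\Big\lceil \tfrac{T}{K^J}\Big\rceil,\quad \alpha=\tfrac1{2JK},\quad \kappa=\lceil3\ln T\rceil .$$

We extend the horizon to $BK^J\le 2T$ and call it $T$ again. This only changes constants.

For each game, fix a maximizer of $U$ and clip its coordinates to $[\varepsilon,1-\varepsilon]$. Call the result $y$, so that $U(y)\ge U^*-NL\varepsilon$. Under the prior, $y$ is a random vector. Player $n$ maintains an estimate $\mu_n(t)$ of $y_n$.

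### 3.1 Playing a Perturbed Action

Arrange the turns in a $K$-ary tree of *blocks*. The root, at level $0$, is $\{1,\dots,T\}$. Each block of level $j<J$ splits into $K$ consecutive children of equal length, so the blocks of level $J$ have length $B$. Let $\mathcal I(t)$ be the set of earlier siblings of the blocks that contain $t$. It has fewer than $JK$ elements.

Define the *center* $x(t)$ and the block averages $p_I$ recursively by

$$x(t)=(1-\alpha|\mathcal I(t)|)\,\mu(t)+\alpha\sum_{I\in\mathcal I(t)}p_I,\qquad p_I=\frac1{|I|}\sum_{s\in I}x(s).\tag{1}$$

The weight of $\mu(t)$ is at least $1/2$. Let $\bar p(t)$ be the mean of the $p_I$ over $I\in\mathcal I(t)$. Put $\phi(z)=z(1-z)$ and $r_n(t)=\min\{\rho,\phi(x_n(t))/2\}$. Player $n$ plays

$$X_n(t)=\tilde X_n(t)+r_n(t)\zeta_n(t),\qquad \tilde X(t)=x(t)+\frac\alpha4\sum_{I\in\mathcal I(t)}\sigma_I(t)\,(p_I-\bar p(t)).\tag{2}$$

All the variables $\sigma_I(t)$ and $\zeta_n(t)$ are independent, with density proportional to $e^{-\kappa|z|}$ on $[-1,1]$. The $\sigma_I(t)$ come from the common seed. Each player can compute its coordinate of (1) and (2) from its own history.

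The point $\tilde X(t)$ is a convex combination of the same points as $x(t)$. The weight of $\mu(t)$ is unchanged, and the weight of each $p_I$ lies in $[\alpha/2,3\alpha/2]$ with mean $\alpha$. Hence $\tilde X_n\ge x_n/2$ and $1-\tilde X_n\ge(1-x_n)/2$, so $X(t)$ is feasible.

### 3.2 Communication

Player $n$ draws a bit $b_n(t)$ whose mean is the reward it received. Given the game, the past and $X(t)$, these bits are independent with means $u_n(X(t))$. The message consists of $b_n(t)$, the sign of $\zeta_n(t)$, and $\mu_n(t)$.

### 3.3 Learning the Next Action

Let $\mathcal F_n(t)$ be the information of player $n$ before turn $t$. It consists of its own history, the earlier values of $\sigma$, and its neighbors' messages up to turn $t-M$. The player computes $\hat y_n(t)=\mathbb E[y_n\mid\mathcal F_n(t)]$. This is well defined by induction on $t$. To keep messages short, it rounds $\hat y_n(t)$ at random, without bias, to an adjacent point of a uniform grid of $T+1$ points in $[\varepsilon,1-\varepsilon]$ that includes both endpoints. The result is $\mu_n(t)$.

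> **Algorithm 1: Exploration by Past Averages**
>
> **Initialization:** Set $\mu_n(1)$ to the rounded prior mean of $y_n$.
>
> **For $t=1,\dots,T$, each player $n$ runs:**
> 1. **Play** $X_n(t)$ as in (1)–(2), and draw $b_n(t)$.
> 2. **Send** $(b_n(t),\operatorname{sign}\zeta_n(t),\mu_n(t))$ to all neighbors.
> 3. **Learn** $\mu_n(t+1)$ by rounding $\hat y_n(t+1)$.

## 4 Regret Analysis

**Theorem 1 (Main Theorem).** *For every $w$ and $L$ there is a constant $C$ with the following property. Fix $\beta\in\{1,2\}$, $T\ge3$, a delay $M\le T^{1/5}$, any number of players, and any scopes of size at most $w$. There is a local protocol with messages of $O(\log T)$ bits such that, in every game of Definition 1 with these parameters,*

$$\mathrm{Reg}(T)\le e^{C\sqrt{\ln T\,\ln\ln T}}\cdot\begin{cases}T^{2/3}&\text{for Lipschitz games,}\\ T^{3/5}&\text{for smooth games.}\end{cases}$$

By concavity, the average of the played profiles is then within $\xi$ per player of optimal, in expectation, after $\xi^{-3-o(1)}$ or $\xi^{-5/2-o(1)}$ turns.

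We describe the proof here and give it in full in the appendix.

The players in a scope $S_m$ have different information, so their estimates do not form a joint martingale. Lemma 1 shows that they stay close to one, namely the estimate $\nu_m(t)$ based on what all of them hear.

Lemma 2 shows that the large perturbations pay for themselves. By concavity, the regret of a past average is at most the average of past regrets, and these terms add up to at most half of the total regret. Only the small independent perturbation has a separate cost, of order $\rho^\beta$ per turn. What remains is the correlation between the gradient of each reward and the error $y-\mu(t)$.

If this correlation is large, the next reward is informative and $\nu_m$ moves. Lemmas 3 and 4 bound the correlation by the length of that move, in a norm whose unit ball is comparable to the range of the current perturbation.

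Lemma 5 bounds the total length of the path of $\nu_m$ in this changing norm. With independent perturbations alone, the bound would be $\sqrt T/\rho$, which gives the usual exponents. In our algorithm a long move becomes part of the history and widens later perturbations. Since $\nu_m$ has at most $w$ coordinates, only $O(\log T)$ children of any block can widen them much. The length drops to $T^{o(1)}\sqrt{T/\rho}$, and our choice of $\rho$ balances this against $\rho^\beta T$.

Concavity is used only in Lemma 2. Every other step concerns one scope at a time, which is why $N$ does not appear.

## 5 Identifying the Best Action Profile

When only the final profile matters and each reward is concave, the optimal rate is attainable.

**Theorem 2.** *Consider Lipschitz games in which each $u_m$ is concave and each player belongs to at most $\Delta$ scopes. There is a local protocol, with messages of $O(w)$ real numbers, that runs for $\tilde O(M\xi^{-2})$ turns and outputs a profile $\bar x$ with $\mathbb E[U^*-U(\bar x)]\le N\xi$. The hidden factor depends only on $w,\Delta,L$ and a power of $\log(1/\xi)$. Conversely, for every $N$ and all small $\xi$, even a centralized learner needs $\Omega(\xi^{-2})$ turns.*

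*Proof.* We use the following result from [9]. On a convex body in $\mathbb R^d$, there is an algorithm that observes one noisy value per round and has expected regret $\tilde O(d^{3/2}\sqrt h)$ over $h$ rounds. This holds against convex losses with values in $[0,1]$ that may adapt to its past actions.

Give each player $m$ a copy $z_m\in[0,1]^{S_m}$ of the actions in its scope and prices $\lambda_m\in[-L,L]^{S_m}$. Let

$$\mathcal L(z,x,\lambda)=\sum_m\big[u_m(z_m)-\langle\lambda_m,z_m-x_{S_m}\rangle\big].$$

In each of $h$ rounds, player $m$ chooses $z_m$ by the algorithm of [9], applied to a rescaling of the loss $\langle\lambda_m,z\rangle-u_m(z)$. Each $x_n$ is updated by projected gradient ascent on $\mathcal L$, and each price by projected gradient descent. The regrets of these updates are $O(\Delta L\sqrt h)$ and $O(L\sqrt h)$ [17].

The scopes can be colored with $w\Delta$ colors so that scopes of the same color are disjoint. In the turn assigned to a color, the players in each scope $S_m$ of that color play $z_m$. Including communication, a round takes $O(w\Delta+M)$ turns.

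Let $\mathcal L_\tau$ be the value of $\mathcal L$ in round $\tau$, and let bars denote averages over rounds. Comparing both $z$ and $x$ with a maximizer of $U$ gives

$$\mathbb E\sum_\tau\mathcal L_\tau\ge hU^*-N\,\tilde O(\sqrt h).$$

Comparing $\lambda$ with the best fixed prices, and using the concavity and Lipschitz continuity of $u_m$, gives

$$\sum_\tau\mathcal L_\tau\le h\sum_m\big[u_m(\bar z_m)-L\|\bar z_m-\bar x_{S_m}\|_1\big]+O(N\sqrt h)\le hU(\bar x)+O(N\sqrt h).$$

So $h=\tilde O(\xi^{-2})$ rounds suffice.

For the converse, take Bernoulli rewards with means $\frac12+\gamma s_n(x_n-\frac12)$ and independent uniform signs $s_n$. Flipping $s_n$ changes the law of $T$ turns by relative entropy $O(\gamma^2T)$. If $\gamma^2T$ is a small constant, the total variation distance is at most $1/2$, so any choice of $x_n$ loses at least $\gamma/4$ in expectation. Take $\gamma=8\xi$. ∎

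The same example, with $\gamma$ of order $T^{-1/2}$, shows that every protocol has worst-case regret $\Omega(\sqrt T)$.

## 6 Conclusions

In concave games with known local interactions, a team of any size can beat the rates of gradient estimation by talking only to neighbors. With individually concave rewards and bounded degree, it can identify a good profile at the optimal rate.

Two questions remain open. The first is whether regret $T^{1/2+o(1)}$ per player is possible uniformly in $N$. Our loss comes from Lemma 5, where the initial uncertainty of $1/\rho$ perturbation widths is carried through every level of the tree. The second is computational. Algorithm 1 uses exact posterior means, and the protocol of Theorem 1 is obtained from it by solving a very large zero-sum game in advance. We do not know an efficient protocol with the same regret.

## 7 Broader Impact

This work is theoretical. Its objective is the sum of the rewards, which gives no guarantee to any single player. Applications that need such guarantees would require additional constraints.

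# Appendix

In Sections 8–11 the players run Algorithm 1, and expectations include the prior. The letter $C$ denotes constants that depend only on $w$ and $L$. We may assume that $T$ is large. Then

$$K\ge3,\qquad 1/\rho\le K^J\le2^J/\rho,\qquad M\le\sqrt{MT}\le B\le2T\rho,\qquad \varepsilon\ge4/T.\tag{3}$$

## 8 Agreement Between Neighbors

Fix a player $m$ and write $S=S_m$. Let $\mathcal G(t)$ be generated by $\mu_S(s)$ for $s\le t$, together with $b_m(s)$, $\sigma(s)$ and the signs of $\zeta_S(s)$ for $s<t$. By the communication rule,

$$\mathcal G(t)\subseteq\mathcal F_n(t+M)\quad\text{for all }n\in S.\tag{4}$$

Define the martingale $\nu(t)=\nu_m(t)=\mathbb E[y_S\mid\mathcal G(t)]$. For $t>T$, we let all these $\sigma$-fields contain everything and set $\mu(t)=\hat y(t)=y$.

**Lemma 1.** *The following hold.*

*(a) $\mathbb E[\mu_S(s)\mid\mathcal G(t)]=\nu(t)$ whenever $s\ge t+M$.*

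*(b) $\sum_{t\le T}\mathbb E\|\mu_S(t)-\nu(t)\|\le\sqrt{wMT}$.*

*(c) $\sum_{t\le T}\mathbb E\big[|\hat y_n(t+M)-\hat y_n(t)|/\phi(\hat y_n(t))\big]\le C\sqrt{MT\ln T}$ for every $n$.*

*Proof.* Part (a) follows from (4) and the unbiased rounding.

For (b), fix $n\in S$ and let $e(t)=\mathbb E(y_n-\hat y_n(t))^2\le1/4$. Since $\mu_n(t)$ is $\mathcal G(t)$-measurable,

$$\mathbb E(\mu_n(t)-\nu(t)_n)^2=\mathbb E(y_n-\mu_n(t))^2-\mathbb E(y_n-\nu(t)_n)^2\le e(t)+T^{-2}-e(t+M),$$

where the inequality uses (4). The sum over $t$ is at most $M/4+1/T\le M$. Sum over $n\in S$ and apply Cauchy–Schwarz.

For (c), let $Z$ be either of the martingales $\hat y_n$ and $1-\hat y_n$, which take values in $[\varepsilon,1]$. The ratio $a=Z(t+M)/Z(t)$ has mean $1$. Since $(1-a)_+^2\le2(a-1-\ln a)$,

$$\mathbb E|a-1|=2\,\mathbb E(1-a)_+\le\sqrt{8\,\mathbb E[\ln Z(t)-\ln Z(t+M)]}.$$

The expectations under the root sum to at most $M\ln(1/\varepsilon)$. Apply Cauchy–Schwarz and use $1/\phi(z)=1/z+1/(1-z)$. ∎

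## 9 The Cost of the Perturbations

Let $\mathcal H(t)$ be generated by the game, everything before turn $t$, and $\mu(t)$. The variables $\sigma(t)$ and $\zeta(t)$ are independent of $\mathcal H(t)$. Given $\mathcal H(t)$, the profile $X(t)$ has a density, so each Lipschitz function $u_m$ is almost surely differentiable at $X(t)$. Define

$$g_m(t)=\mathbb E[\nabla u_m(X(t))\mid\mathcal H(t)],\qquad \ell_m(t)=\mathbb E\langle g_m(t),\,y-\mu(t)\rangle .$$

**Lemma 2.** *The expected regret under the prior is at most $4L\varepsilon T+2\max_m\sum_{t\le T}|\ell_m(t)|$.*

*Proof.* Let $d(t)=\mathbb E[U^*-U(X(t))]\ge0$ and $\theta_t=1-\alpha|\mathcal I(t)|$. Since $x(s)=\mathbb E[X(s)\mid\mathcal H(s)]$, concavity gives

$$\mathbb E[U^*-U(p_I)]\le\frac1{|I|}\sum_{s\in I}d(s).$$

Let $z=\tilde X(t)+\theta_t(y-\mu(t))$. This is a convex combination of $y$ and the points $p_I$, in which each $p_I$ has conditional mean weight $\alpha$. Hence

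$$\mathbb E[U^*-U(z)]\le NL\varepsilon+\sum_sA_{t,s}\,d(s),\qquad\text{where}\quad A_{t,s}=\alpha\sum_{I\in\mathcal I(t):\,s\in I}\frac1{|I|}.$$

Each turn $s$ lies in $J$ blocks other than the root, and a block $I$ belongs to $\mathcal I(t)$ for fewer than $K|I|$ turns. Therefore

$$\sum_tA_{t,s}\le\alpha JK=\tfrac12.\tag{5}$$

By concavity again,

$$U(z)-U(X(t))\le\theta_t\langle\nabla U(X(t)),y-\mu(t)\rangle-\langle\nabla U(X(t)),X(t)-\tilde X(t)\rangle .$$

The last inner product has expectation at most $NL\rho^\beta=NL\varepsilon$ in absolute value. For $\beta=1$ this is the Lipschitz bound. For $\beta=2$, first subtract $\langle\nabla U(\tilde X),X-\tilde X\rangle$, which has mean zero, and then use smoothness. We obtain

$$d(t)\le2NL\varepsilon+\sum_sA_{t,s}\,d(s)+\sum_m|\ell_m(t)|.$$

Sum over $t$ and use (5). ∎

## 10 What a Reward Reveals

Let $t_I$ be the first turn of a block $I$. We first recover averages of $\mu$ from averages of $x$.

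**Lemma 3.** *For every block $I$ other than the root, there is a deterministic probability vector $\omega$ on $I$, with entries at most $4/|I|$, such that $\tilde\mu_I=\sum_{s\in I}\omega_s\mu(s)$ is an affine combination of $p_I$ and $\{p_{I'}:I'\in\mathcal I(t_I)\}$. The coefficients are deterministic and have $\ell_1$-norm at most $3$.*

*Proof.* For $t\in I$, each block in $\mathcal I(t)$ either belongs to $\mathcal I(t_I)$ or lies inside $I$. Expanding the latter blocks by (1) writes $x(t)$ as a convex combination of the $p_{I'}$ with $I'\in\mathcal I(t_I)$ and the $\mu(s)$ with $s\in I$.

Let $W_{t,s}$ be the weight of $\mu(s)$. As matrices on $I\times I$, we have $W=\operatorname{diag}(\theta_t)+AW$. So $W_{t,t}\ge1/2$, and by (5) the column sums of $W$ are at most $2$.

Averaging over $t\in I$ gives $p_I=\theta\tilde\mu_I+(1-\theta)q$. Here $\theta\ge1/2$, the point $q$ is a convex combination of the $p_{I'}$, and $\omega_s=\sum_tW_{t,s}/(\theta|I|)\le4/|I|$. Solving for $\tilde\mu_I$ gives coefficients of $\ell_1$-norm $(2-\theta)/\theta\le3$. ∎

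From now on $m$ is fixed, and all vectors are restricted to $S=S_m$. We attach a matrix to each block. The root has $V=\rho^2\,\mathrm{Id}$. If $I$ has children $I_1,\dots,I_K$, put

$$v_l=\tilde\mu_{I_l}-\tilde\mu_{I_1},\qquad V_{I_k}=V_I+\sum_{l<k}v_lv_l^\top.\tag{6}$$

The matrix $V_I$ is $\mathcal G(t_I)$-measurable. Write $|a|_I=(a^\top V_I^{-1}a)^{1/2}$, and let $I(t)$ be the block of level $J$ that contains $t$. The length of the path of $\nu$ is

$$\Lambda=\sum_{t\le T}\mathbb E\,|\nu(t+1)-\nu(t)|_{I(t)} .$$

**Lemma 4.** $\displaystyle\sum_{t\le T}|\ell_m(t)|\le C\kappa\Big[(JK)^{3/2}(1+\Lambda)+\sqrt{MT\ln T}+1/\varepsilon\Big].$

*Proof.* Fix $t$, and drop it from the notation where possible. Write $g=g_m(t)$.

*Observable directions.* Suppose that $Z$ has the density used in (2) and that $f:[-1,1]\to[0,1]$ is Lipschitz. Integration by parts gives

$$\big|\mathbb Ef'(Z)-\kappa\,\mathbb E[f(Z)\operatorname{sign}Z]\big|\le\kappa e^{-\kappa}.$$

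Call the vectors $\frac\alpha4(p_I-\bar p)$ and $r_ne_n$ the *probes*, where $e_n$ is the $n$th unit vector. They are the derivatives of $X$ with respect to $\sigma_I$ and $\zeta_n$. For a probe $q$, let $O_q$ be $\kappa b_m(t)$ times the sign of the corresponding variable. Applying the last display in that variable gives

$$|O_q|\le\kappa,\qquad\big|\mathbb E[O_q\mid\mathcal H(t)]-\langle g,q\rangle\big|\le\kappa e^{-\kappa}.\tag{7}$$

Moreover, $O_q$ is measurable with respect to $\mathcal G(t+1)$, and with respect to $\mathcal F_n(t+M)$ for each $n\in S$.

Let $D=\{n\in S:r_n<\rho\}$ be the set of coordinates near the boundary, and let $P$ be the projection that sets these coordinates to zero. Both are $\mathcal G(t)$-measurable. We split

$$\ell_m(t)=\mathbb E\sum_{n\in D}g_n(y_n-\mu_n)+\mathbb E\langle Pg,\nu-\mu\rangle+\mathbb E\langle Pg,y-\nu\rangle.\tag{8}$$

*The first term.* Apply (7) with $q=r_ne_n$ and condition on $\mathcal F_n(t+M)$. The contribution of coordinate $n$ is at most

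$$\kappa\,\mathbb E\left[\mathbf 1_{\{n\in D\}}\frac{|\hat y_n(t+M)-\mu_n(t)|+e^{-\kappa}}{r_n}\right]$$

in absolute value. For $n\in D$ we have $r_n=\phi(x_n)/2\ge\phi(\mu_n)/4\ge\phi(\hat y_n)/8\ge\varepsilon/16$. The first inequality holds because $\phi$ is concave and $\mu$ has weight at least $1/2$ in $x$. The second holds because $|\mu_n-\hat y_n|\le1/T\le\phi(\hat y_n)/2$. By Lemma 1(c), these contributions sum to at most $C\kappa(\sqrt{MT\ln T}+1/\varepsilon)$.

*The second term.* Since $\|g\|_1\le L$, Lemma 1(b) bounds the sum of its absolute values by $C\sqrt{MT}$.

*The third term.* Write $V=V_{I(t)}=\sum_{v\in\mathcal V}vv^\top$. The list $\mathcal V$ consists of the vectors $\rho e_n$ and at most $JK$ vectors from (6). We claim that for each $v\in\mathcal V$, the vector $Pv$ is a combination of probes whose coefficients are $\mathcal G(t)$-measurable and have $\ell_1$-norm at most $H=24(w+1)/\alpha$.

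If $v=\rho e_n$, then $Pv$ is zero or a probe. Otherwise, Lemma 3 gives $v=\sum_{I\in\mathcal I(t)}c_Ip_I$ with $\sum c_I=0$ and $\sum|c_I|\le6$. Thus $v=\sum c_I(p_I-\bar p)$ is a combination of probes with norm at most $24/\alpha$. By (1), $x_n\ge\alpha p_{I,n}$ and $1-x_n\ge\alpha(1-p_{I,n})$. So for $n\in D$,

$$|v_n|\le\frac6\alpha\min\{x_n,1-x_n\}\le\frac{24}\alpha\,r_n .$$

Subtracting $\sum_{n\in D}v_ne_n$ from $v$ proves the claim.

Let $O_v$ be the corresponding combination of the $O_q$. Then $|O_v|\le\kappa H$, and $O_v$ estimates $\langle g,Pv\rangle$ with conditional bias at most $\kappa He^{-\kappa}$. For every vector $a$,

$$\langle Pg,a\rangle=\sum_{v\in\mathcal V}\langle g,Pv\rangle\,v^\top V^{-1}a,\qquad\sum_{v\in\mathcal V}|v^\top V^{-1}a|\le\sqrt{|\mathcal V|}\;|a|_{I(t)} .$$

Take $a=y-\nu(t)$, which is $\mathcal H(t)$-measurable and satisfies $|a|_{I(t)}\le\sqrt w/\rho$. Replace $\langle g,Pv\rangle$ by $O_v$, at the cost of the bias. Conditioning on $\mathcal G(t+1)$ then replaces $y$ by $\nu(t+1)$. Hence

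$$|\mathbb E\langle Pg,y-\nu(t)\rangle|\le\kappa H\sqrt{JK+w}\,\Big(\mathbb E|\nu(t+1)-\nu(t)|_{I(t)}+e^{-\kappa}\sqrt w/\rho\Big).$$

Sum over $t$, using $H\le CJK$ and $e^{-\kappa}\le8T^{-3}$. ∎

## 11 The Length of the Path

**Lemma 5.** $\Lambda\le(C\ln^2T)^J\sqrt{T/\rho}$.

*Proof.* Write $I+i$ for the $i$th block after $I$ at the same level. For a block beyond the horizon, put $\tilde\mu_I=y$ and use uniform weights $\omega$. Define

$$\Phi_I=\max_{t\in I\cup(I+1)}|\nu(t)-\nu(t_I)|_I,\qquad \Psi_j=\sum_I\mathbb E\,\Phi_I,$$

where the sum is over the blocks of level $j$ within the horizon. Then $\Psi_0\le\sqrt w/\rho$. We show that $\Psi_j$ grows slowly with $j$.

*Step 1: a later average controls the oscillation.* Let $a$ be a bounded $\mathcal G(t_I)$-measurable vector. Blocks have length at least $M$, so Lemma 1(a) gives $\nu(t)=\mathbb E[\tilde\mu_{I+3}\mid\mathcal G(t)]$ for $t\in I\cup(I+1)$. Also $\Phi_I\le2\max_t|\nu(t)-a|_I$. Doob's maximal inequality therefore gives

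$$\mathbb P(\Phi_I>s)\le\frac2s\,\mathbb E|\tilde\mu_{I+3}-a|_I .$$

Since $\Phi_I\le\sqrt w/\rho$, integrating over $s\ge1$ yields

$$\mathbb E\,\Phi_I\le1+C\ln T\cdot\mathbb E|\tilde\mu_{I+3}-a|_I.\tag{9}$$

*Step 2: few children move far.* Let $I$ have children $I_1,\dots,I_K$. Extend the notation $I_l$, $v_l$ and $V_{I_l}$ of (6) to $l\le K+4$, using the blocks that follow. The first child has $\Phi_{I_1}\le\Phi_I$. For $2\le k\le K$, apply (9) to $I_k$ with $a=\tilde\mu_{I_1}$ to get

$$\mathbb E\,\Phi_{I_k}\le1+C\ln T\cdot\mathbb E|v_{k+3}|_{I_k}.\tag{10}$$

Call $k$ *exceptional* if $|v_{k+3}|_{I_k}>1$. For such $k$,

$$\det V_{I_{k+4}}\ge\det\big(V_{I_k}+v_{k+3}v_{k+3}^\top\big)>2\det V_{I_k}.$$

These matrices increase with $k$, and their eigenvalues lie between $\rho^2$ and $1+w(JK+3)$. So each residue class modulo $4$ contains at most $C\ln T$ exceptional indices, on every sample path.

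*Step 3: exceptional moves are controlled by the parent.* For a block $I'$, put

$$\delta_{I'}=\frac4{\rho|I'|}\sum_{s\in I'}\|\mu(s)-\nu(s)\|.$$

By Lemma 3, $\tilde\mu_{I'}$ is within $\delta_{I'}$, in the norm $|\cdot|_I$, of an average of $\nu$ over $I'$. Since $K\ge3$, both $I_1$ and $I_{k+3}$ lie in $I\cup(I+1)$. Hence

$$|v_{k+3}|_{I_k}\le|v_{k+3}|_I\le2\Phi_I+\delta_{I_1}+\delta_{I_{k+3}} .$$

We use this bound for the exceptional indices and the bound $1$ for the others:

$$\sum_{k=2}^K|v_{k+3}|_{I_k}\le K+C\ln T\,(\Phi_I+\delta_{I_1})+\sum_{k=2}^K\delta_{I_{k+3}}.\tag{11}$$

Now let $I$ range over level $j$. Each block of level $j+1$ appears in (11) at most once as $I_1$ and at most once as $I_{k+3}$. By Lemma 1(b) and (3), the expectations of the $\delta_{I'}$ at one level sum to at most $4\sqrt{wMT}/(\rho B)\le C/\rho$. So (10) and (11) give

$$\Psi_{j+1}\le C\ln^2T\,\big(\Psi_j+K^J+1/\rho\big).$$

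Since $K^J\le2^J/\rho$, it follows that $\Psi_J\le(C\ln^2T)^J/\rho$ for a larger $C$.

*Step 4: the last level.* Davis's inequality [18] states that every real martingale with $Z_0=0$ satisfies

$$\mathbb E\Big(\sum_i(Z_{i+1}-Z_i)^2\Big)^{1/2}\le c\,\mathbb E\max_i|Z_i|$$

for a universal constant $c$. For a block $I$ of level $J$, apply it to each coordinate of $V_I^{-1/2}(\nu(t)-\nu(t_I))$. Together with Cauchy–Schwarz, this gives

$$\sum_{t\in I}\mathbb E|\nu(t+1)-\nu(t)|_I\le C\sqrt B\;\mathbb E\,\Phi_I .$$

Thus $\Lambda\le C\sqrt B\,\Psi_J$, and $B\le2T\rho$ completes the proof. ∎

## 12 Proof of Theorem 1

The quantities $\kappa$, $JK$ and $(C\ln^2T)^J$ are all at most $e^{C\sqrt{\ln T\ln\ln T}}$. By Lemmas 2, 4 and 5, for every finitely supported prior, the expected regret of Algorithm 1 is at most

$$R=e^{C\sqrt{\ln T\ln\ln T}}\Big(\varepsilon T+\sqrt{T/\rho}+\sqrt{MT}+1/\varepsilon\Big).$$

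Each of the four terms in parentheses is $O(T^{(\beta+1)/(2\beta+1)})$. This exponent is $2/3$ for $\beta=1$ and $3/5$ for $\beta=2$.

It remains to remove the prior. Let $\Pi$ be the set of deterministic local protocols that see the rewards only through the bits $b_n(t)$, use the message alphabet of Algorithm 1, and play on a fixed finite grid of mesh at most $1/(LNT^2)$. This set is finite.

Given a prior, fix the perturbation and rounding variables of Algorithm 1 at values for which the expected regret is at most $R$. Then round the played actions to the grid, leaving all other rules unchanged. In any game, this changes the law of all the bits by at most $1/T$ in total variation, and so changes the regret by at most $2$. Hence, for every finitely supported prior, some member of $\Pi$ has expected regret at most $R+2$.

Since $\Pi$ is finite and the regret is bounded, the minimax theorem gives a distribution over $\Pi$ whose expected regret is at most $R+2$ in every game. The players draw a protocol from this distribution with their common seed. The result is a local protocol with messages of $O(\log T)$ bits and the claimed regret. ∎
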